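# A Short Convergence Proof for Unbiased and Biased Variance-Reduced Forward-Reflected-Backward Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives one short proof of the two main theorems of Tran-Dinh and Nguyen-Trung on variance-reduced forward-reflected-backward splitting under a weak-Minty condition. The main idea is to rescale the estimation error inside an auxiliary sequence, so that the conditional mean of this sequence moves exactly along the residual even when the estimator is biased. Telescoping a single squared distance then replaces both of the original Lyapunov analyses. We obtain the $\mathcal{O}(1/k)$ rate for the expected squared residual, its almost-sure summability, and the almost-sure convergence of the iterates. For both classes of estimators, the stepsize range is larger and the constants are smaller than in the original theorems.

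## 1 Introduction

**(a) Problem statement and assumptions.** We consider the composite inclusion

$$\text{Find } x^\star\in\mathbb{R}^p \text{ such that } 0\in\Phi x^\star:=Gx^\star+Tx^\star, \tag{CI}$$

where $G:\mathbb{R}^p\to\mathbb{R}^p$ is accessed through stochastic estimates and $T:\mathbb{R}^p\rightrightarrows\mathbb{R}^p$ through its resolvent. Neither operator needs to be monotone.

**Assumption 1.1.** There are constants $L,\rho\ge0$ for which the following hold.

- (a) **(Lipschitz continuity)** $\|Gx-Gy\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^p$.
- (b) **(Weak-Minty solution [5])** Some solution $x^\star$ of (CI) satisfies

$$\langle w,x-x^\star\rangle\ge-\rho\|w\|^2\quad\text{whenever } w\in\Phi x. \tag{1}$$

We write $\mathrm{zer}(\Phi)$ for the solution set of (CI), and $\mathrm{zer}_M(\Phi)$ for the set of solutions satisfying (1). By Jensen's inequality, [13, Assumption 1.1] implies our assumption in both the finite-sum and expectation settings.

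**(b) Motivation and goals.** Tran-Dinh and Nguyen-Trung [13] study a stochastic version of the forward-reflected-backward splitting (FRBS) method of Malitsky and Tam [9]. Their main results are Theorem 3.1, for unbiased estimators such as SVRG and SAGA, and Theorem 4.1, for biased estimators such as SARAH and Hybrid SGD. The two theorems have parallel conclusions but separate analyses. Our goal is a single elementary argument that yields both in full.

**(c) Challenges.** Expanding a squared distance to $x^\star$ produces an inner product between the estimation error and the displacement from $x^\star$. If the estimator is biased, this term survives conditioning and has no sign. In [13] it is placed in the Lyapunov function, and further terms are added to keep that function nonnegative. We instead measure the distance from a point for which this inner product does not arise.

**(d) Our contributions.**

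- (i) We construct a sequence $\{z^k\}$ satisfying $\mathbb{E}_k[z^{k+1}]=z^k-\eta w^k$, where $w^k\in\Phi x^k$ is the residual at the iterate $x^k$ (Lemma 2.1).
- (ii) From this identity we prove one convergence theorem under one condition on the stepsize $\eta$ (Theorem 3.1).
- (iii) We recover both theorems of [13] by substituting their parameters (Corollaries 3.1 and 3.2).

**Comparison.** The proofs in [13] rest on four technical lemmas (2.1, 3.4, 4.4, and 4.5). They use two Lyapunov functions, with four and seven terms, and tune the parameters $\gamma,c,c_1,c_2$. Our proof telescopes only $\|z^k-x^\star\|^2$, has no parameter to tune, and treats biased and unbiased estimators together. It uses no result of [13]. The only external theorem is Doob's supermartingale convergence theorem.

**(e) Related work.** Several ingredients of the proof are known.

(i) **Deterministic methods.** The closest argument is that of Cai and Zheng [3, Theorem 1]. They analyze exact FRBS under (1) through the relation $z^{k+1}=z^k-\eta w^k$ and a distance identity. That identity also appears in [8] and underlies the hybrid extragradient-proximal method of Solodov and Svaiter [11]. Lemma 2.1 is a conditional-mean version of it.

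(ii) **Variance-reduced methods.** Variants of FRBS with unbiased estimators are analyzed through Lyapunov functions in [1, 12] and, with block-coordinate updates, in [10]. The estimator classes used here are those of [13]. The same bias recursion appears earlier, for convex minimization, in Driggs, Ehrhardt, and Schönlieb [6].

(iii) **Shifted sequences and almost-sure convergence.** Correcting an iterate by its expected future noise is the idea behind the Poisson-equation method in stochastic approximation [2]. A similar shift is used for the heavy-ball method [7]. Our contribution is the observation that such a shift lets the deterministic identity cover the whole biased class of [13]. The last step of our proof is the standard stochastic quasi-Fejér argument [4], which we write out.

**(f) Paper organization.** Section 2 describes the method and proves the key estimate. Section 3 proves the convergence theorem and specializes it to the two estimator classes. Appendix A checks that all second moments are finite.

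**(g) Notation and basic concepts.** The $\sigma$-algebra $\mathcal{F}_k$ records the history before sampling at iteration $k$, and $\mathbb{E}_k[\cdot]:=\mathbb{E}[\cdot\mid\mathcal{F}_k]$. The graph of $T$ is $\mathrm{gra}(T)$, and $J_{\eta T}:=(\mathbb{I}+\eta T)^{-1}$. We use Doob's theorem in the following form [14, Chapter 11]: *a supermartingale that is bounded below by an integrable random variable converges almost surely to a finite limit.*

## 2 The Variance-Reduced Forward-Reflected-Backward Splitting Framework

**(a) The method.** Fix $\eta>0$, $x^0\in\mathbb{R}^p$, and $\xi^0\in Tx^0$, and put $x^{-2}=x^{-1}:=x^0$. Given an $\mathcal{F}_{k+1}$-measurable estimator $\widetilde S^k$ of $S^k:=2Gx^k-Gx^{k-1}$, the method of [13] takes

$$x^{k+1}\in J_{\eta T}\big(x^k-\eta\widetilde S^k\big). \tag{VrFRBS}$$

As in [13], the iterates are assumed to exist, with $x^k$ being $\mathcal{F}_k$-measurable. The update defines $\xi^{k+1}:=\eta^{-1}(x^k-x^{k+1})-\widetilde S^k\in Tx^{k+1}$. The output $(\bar x^K,\bar\xi^K)$ is the pair $(x^\ell,\xi^\ell)$ at an independent, uniformly distributed index $\ell\in\{0,\dots,K\}$. We write

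$$w^k:=Gx^k+\xi^k,\qquad g^k:=Gx^k-Gx^{k-1},\qquad e^k:=\widetilde S^k-S^k.$$

Thus $w^k\in\Phi x^k$ and $g^0=0$.

**(b) The class of variance-reduced estimators.**

**Definition 2.1** ([13]). Let $\tau,\kappa\in(0,1]$ and $\Theta,\hat\Theta\ge0$ be constants, let $s^0\in\mathbb{R}^p$, and let $\{\delta_k\}$ be a deterministic nonnegative sequence. We require that

$$\mathbb{E}_0[e^0]=s^0\qquad\text{and}\qquad\mathbb{E}_k[e^k]=(1-\tau)e^{k-1}\quad(k\ge1). \tag{2}$$

We also require nonnegative $\mathcal{F}_{k+1}$-measurable variables $\Delta_k$, with $\Delta_{-1}:=0$, such that for all $k\ge0$,

$$\mathbb{E}_k\|e^k\|^2\le\mathbb{E}_k[\Delta_k]\le(1-\kappa)\Delta_{k-1}+\Theta\|x^k-x^{k-1}\|^2+\hat\Theta\|x^{k-1}-x^{k-2}\|^2+\delta_k. \tag{3}$$

This is the biased class of [13, Definition 4.1]. The unbiased class of [13, Definition 3.1] is the case $\tau=1$, $s^0=0$. We set $S_K:=\sum_{k=0}^K\delta_k$ and $S_\infty:=\sum_{k=0}^\infty\delta_k$.

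**(c) Equivalent representation and key estimate.** Since $\widetilde S^k=Gx^k+g^k+e^k$ and $Gx^k+\xi^{k+1}=w^{k+1}-g^{k+1}$, the update (VrFRBS) reads

$$x^{k+1}-\eta g^{k+1}=x^k-\eta g^k-\eta e^k-\eta w^{k+1}. \tag{4}$$

By (2), an error $e^k$ and the conditional means of all later errors add up to $\sum_{j\ge0}(1-\tau)^je^k=e^k/\tau$. We charge this whole amount at step $k$ by defining

$$z^{k+1}:=x^k-\eta\Big(g^k+\frac{e^k}{\tau}\Big)\quad(k\ge0),\qquad z^0:=x^0+\eta w^0-\frac{\eta}{\tau}s^0. \tag{5}$$

The stepsize conditions in the next lemma serve only to make all second moments finite (Lemma A.1).

**Lemma 2.1.** *Let Assumption 1.1 and Definition 2.1 hold, with $\eta\ge2\rho$ and $L\eta<1$. Then, for all $k\ge0$,*

$$\mathbb{E}_k[z^{k+1}]=z^k-\eta w^k. \tag{6}$$

*Consequently, for every $x^\star\in\mathrm{zer}_M(\Phi)$,*

$$\mathbb{E}_k\|z^{k+1}-x^\star\|^2\le\|z^k-x^\star\|^2-\|z^k-x^k\|^2+\mathbb{E}_k\|z^{k+1}-x^k\|^2+2\eta\rho\|w^k\|^2. \tag{7}$$

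*Proof.* For $k=0$, (6) follows from the definition of $z^0$. For $k\ge1$, we use (2) and then (4) to get

$$\mathbb{E}_k[z^{k+1}]=x^k-\eta g^k-\frac{\eta(1-\tau)}{\tau}e^{k-1}=x^{k-1}-\eta g^{k-1}-\frac{\eta}{\tau}e^{k-1}-\eta w^k=z^k-\eta w^k.$$

Next, the function $\varphi(z):=\|z-x^\star\|^2-\|z-x^k\|^2$ is affine. Its coefficients are $\mathcal{F}_k$-measurable and its gradient is $2(x^k-x^\star)$. Hence (6) and (1) give

$$\mathbb{E}_k[\varphi(z^{k+1})]=\varphi(z^k)-2\eta\langle w^k,x^k-x^\star\rangle\le\varphi(z^k)+2\eta\rho\|w^k\|^2,$$

which is (7). $\square$

## 3 Unbiased and Biased Variance-Reduced FRBS Methods

### 3.1 Convergence analysis of VrFRBS

The estimator affects the admissible stepsizes only through an effective Lipschitz constant $\Lambda\ge L$, defined by

$$\Lambda^2:=(2-\tau)\Big(L^2+\frac{\Theta+\hat\Theta}{\kappa\tau^2}\Big).$$

**Theorem 3.1.** *Let Assumption 1.1 hold, and run (VrFRBS) with an estimator from Definition 2.1 and a stepsize $\eta>0$ such that*

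$$\Gamma:=1-\frac{4\rho}{\eta}-4\Lambda^2\eta^2>0. \tag{8}$$

*(a) For all $K\ge0$ and $x^\star\in\mathrm{zer}_M(\Phi)$, with $z^0$ given by (5),*

$$\mathbb{E}\|G\bar x^K+\bar\xi^K\|^2=\frac1{K+1}\sum_{k=0}^K\mathbb{E}\|w^k\|^2\le\frac{2}{\Gamma(K+1)}\Big[\frac{\|z^0-x^\star\|^2}{\eta^2}+\frac{2(2-\tau)}{\kappa\tau^2}S_K\Big]. \tag{9}$$

*(b) If $S_\infty<\infty$, then $\sum_{k=0}^\infty\|w^k\|^2<\infty$ and $\|w^k\|\to0$ almost surely.*

*(c) If, in addition, $\mathrm{gra}(T)$ is closed and $\mathrm{zer}(\Phi)=\mathrm{zer}_M(\Phi)$, then $\{x^k\}$ converges almost surely to a $\mathrm{zer}(\Phi)$-valued random variable.*

*Proof.* (a) Condition (8) implies $\eta>4\rho$ and $L\eta<1/2$, so Lemmas 2.1 and A.1 apply. With all sums running over $0\le k\le K$, define the finite quantities

$$\begin{aligned}A&:=\sum\mathbb{E}\|z^k-x^k\|^2,&\qquad B&:=\sum\mathbb{E}\|z^{k+1}-x^k\|^2,\\ W&:=\sum\mathbb{E}\|w^k\|^2,& D&:=\sum\mathbb{E}\|x^k-x^{k-1}\|^2.\end{aligned}$$

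First, taking expectations in (7) and telescoping, we obtain

$$A\le\|z^0-x^\star\|^2+B+2\eta\rho W. \tag{10}$$

Second, (6) gives $\eta w^k=(z^k-x^k)-\mathbb{E}_k[z^{k+1}-x^k]$. Also, $x^k-x^{k-1}$ vanishes for $k=0$ and equals $(x^k-z^k)+(z^k-x^{k-1})$ for $k\ge1$. By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and Jensen's inequality,

$$\eta^2W\le2(A+B)\qquad\text{and}\qquad D\le2(A+B). \tag{11}$$

Third, we bound $B=\eta^2\sum\mathbb{E}\|g^k+e^k/\tau\|^2$. The cross term of this square vanishes for $k=0$. For $k\ge1$, (2) gives

$$2\,\mathbb{E}_k\langle g^k,e^k/\tau\rangle=2(1-\tau)\langle g^k,e^{k-1}/\tau\rangle\le(1-\tau)\big(\|g^k\|^2+\|e^{k-1}/\tau\|^2\big).$$

Moreover, $\sum\mathbb{E}\|g^k\|^2\le L^2D$, and summing the expectations of (3) gives

$$\kappa\sum\mathbb{E}\|e^k\|^2\le\kappa\sum\mathbb{E}[\Delta_k]\le(\Theta+\hat\Theta)D+S_K.$$

Therefore,

$$B\le(2-\tau)\eta^2\sum\mathbb{E}\big[\|g^k\|^2+\|e^k/\tau\|^2\big]\le\Lambda^2\eta^2D+\frac{(2-\tau)\eta^2}{\kappa\tau^2}S_K. \tag{12}$$

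Now add $B$ to both sides of (10). On the right-hand side, bound $2B$ by (12), and then bound $W$ and $D$ by (11). The result is

$$A+B\le\|z^0-x^\star\|^2+\Big(\frac{4\rho}{\eta}+4\Lambda^2\eta^2\Big)(A+B)+\frac{2(2-\tau)\eta^2}{\kappa\tau^2}S_K. \tag{13}$$

The coefficient of $A+B$ on the right is $1-\Gamma$. Solving for $A+B$ and using $\eta^2W\le2(A+B)$ proves (9).

(b) If $S_\infty<\infty$, then (13) and (11) bound $A$, $B$, and $W$ uniformly in $K$. Put $r_k:=\mathbb{E}_k\|z^{k+1}-x^k\|^2+2\eta\rho\|w^k\|^2$. By monotone convergence, the series $\sum_{k\ge0}\|w^k\|^2$, $\sum_{k\ge0}\|z^k-x^k\|^2$, and $\sum_{k\ge0}r_k$ are integrable, and hence almost surely finite. This proves (b) and shows that $z^k-x^k\to0$ almost surely.

(c) Let $u\in\mathrm{zer}(\Phi)=\mathrm{zer}_M(\Phi)$. By (7), $\|z^k-u\|^2-\sum_{j<k}r_j$ is a supermartingale, and it is bounded below by the integrable variable $-\sum_{j\ge0}r_j$. By Doob's theorem, $\|z^k-u\|$ converges almost surely, and so does $\|x^k-u\|$.

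Take a countable dense subset $U$ of $\mathrm{zer}(\Phi)$. With probability one, $w^k\to0$ and $\|x^k-u\|$ converges for every $u\in U$. Fix such an outcome. Then $\{x^k\}$ is bounded, so a subsequence converges to some $x^\infty$. Along it, $\xi^k=w^k-Gx^k\to-Gx^\infty$. Since $\mathrm{gra}(T)$ is closed, $x^\infty\in\mathrm{zer}(\Phi)$. For each $u\in U$, the limit of $\|x^k-u\|$ must equal $\|x^\infty-u\|$, so

$$\limsup_{k\to\infty}\|x^k-x^\infty\|\le2\|x^\infty-u\|.$$

By density, the right-hand side can be made arbitrarily small. Thus $x^k\to x^\infty$, and $x^\infty$ is a random variable because it is an almost-sure limit of random variables. $\square$

**Remark 3.1.** The analysis in [13] works with $y^k:=x^k+\eta(Gx^{k-1}+\xi^k)$. By (4), $z^k=y^k-\frac{\eta(1-\tau)}{\tau}e^{k-1}$ for $k\ge1$, so the two sequences agree in the unbiased case. In the biased case, expanding $\|z^k-x^\star\|^2$ produces the inner-product term of the Lyapunov function in [13], with $y^k$ in place of $y^{k-1}$. In this sense, (5) completes a square that is implicit there.

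**Remark 3.2.** For exact evaluations, we can take $\tau=1$ and $\Lambda=L$. Then (8) is precisely the condition of the deterministic result [3, Theorem 1], where $\rho$ has the opposite sign convention.

### 3.2 VrFRBS with unbiased variance-reduced estimators

For $x^\star\in\mathrm{zer}_M(\Phi)$, let $R_0^2:=\eta^{-2}\|x^0-x^\star\|^2+\|w^0\|^2$.

**Corollary 3.1.** *Let Assumption 1.1 and Definition 2.1 hold with $\tau=1$ and $s^0=0$. Suppose that $\eta\ge8\rho$, $16L^2\eta^2<1$, and $\Theta+\hat\Theta\le\kappa L^2$. Then statements (b) and (c) of Theorem 3.1 hold, and for all $K\ge0$,*

$$\mathbb{E}\|G\bar x^K+\bar\xi^K\|^2\le\frac{1}{(1-16L^2\eta^2)(K+1)}\Big[8R_0^2+\frac{8S_K}{\kappa}\Big]. \tag{14}$$

*Proof.* We have $\Lambda^2\le2L^2$, so $\Gamma\ge\frac12(1-16L^2\eta^2)>0$. Also, $\|z^0-x^\star\|^2\le2\eta^2R_0^2$. Substituting both bounds into (9) gives (14). $\square$

Theorem 3.1 of [13] makes these hypotheses with the stronger restriction $18L^2\eta^2<1$. It asserts statements (b) and (c), together with the upper bound

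$$\frac{1}{(1-18L^2\eta^2)(K+1)}\Big[\frac{26}{3\eta^2}\|x^0-x^\star\|^2+\frac{65}{6}\|w^0\|^2+\frac{26S_K}{3\kappa}\Big].$$

Each coefficient here exceeds its counterpart in (14), so Corollary 3.1 implies that theorem.

### 3.3 VrFRBS with biased variance-reduced estimators

**Corollary 3.2.** *Let Assumption 1.1 and Definition 2.1 hold. Suppose that $\eta\ge32\rho$, $11L^2\eta^2<1$, and $22(\Theta+\hat\Theta)\le4\kappa\tau^2L^2$. Then statements (b) and (c) of Theorem 3.1 hold, and for all $K\ge0$,*

$$\mathbb{E}\|G\bar x^K+\bar\xi^K\|^2\le\frac{1}{(1-11L^2\eta^2)(K+1)}\Big[7R_0^2+\frac{16S_K}{\kappa\tau^2}\Big]. \tag{15}$$

*Proof.* We have $\Lambda^2\le\frac{26}{11}L^2$, so

$$\Gamma\ge\tfrac78-\tfrac{104}{11}L^2\eta^2\ge\tfrac78(1-11L^2\eta^2)>0.$$

By (2), (3), and Jensen's inequality, $\|s^0\|^2\le\delta_0\le S_K/\kappa$. Hence $\eta^{-2}\|z^0-x^\star\|^2\le3R_0^2+\frac{3S_K}{\kappa\tau^2}$, and the bracket in (9) is at most $3R_0^2+\frac{7S_K}{\kappa\tau^2}$. Since $\frac{48}{7}\le7$, we obtain (15). $\square$

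Theorem 4.1 of [13] makes these hypotheses with the stronger restriction $134L^2\eta^2<1$. It asserts statements (b) and (c), together with the upper bound

$$\frac{1}{(1-134L^2\eta^2)(K+1)}\Big[\frac{34}{\eta^2}\|x^0-x^\star\|^2+\frac{187}{4}\|w^0\|^2+\frac{356S_K}{\kappa\tau^2}\Big].$$

Each coefficient again exceeds its counterpart in (15), so Corollary 3.2 implies that theorem. The corollary covers every initial bias $s^0$ allowed by Definition 2.1, whereas the proof in [13] evaluates its Lyapunov function with zero initial bias.

**Remark 3.3.** Theorem 3.1 also admits larger values of $\rho$. If $L>0$, then $\eta=1/(2\sqrt3\Lambda)$ satisfies (8) whenever $\Lambda\rho<1/(12\sqrt3)$. Under the estimator condition of Corollary 3.1, this allows $L\rho<1/(12\sqrt6)$, compared with $L\rho<1/(24\sqrt2)$ in [13]. Under that of Corollary 3.2, it allows $L\rho\le1/32$, compared with $L\rho<1/(32\sqrt{134})$. The bounds (14) and (15) depend on $\kappa$, $\tau$, and $S_K$ in the same way as those of [13], so they do not change the orders of the oracle complexities derived there.

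## A Appendix: Technical lemma

Since $J_{\eta T}$ is not assumed to be Lipschitz continuous, we check that the expectations used above are finite.

**Lemma A.1.** *Let Assumption 1.1 and Definition 2.1 hold, with $\eta\ge2\rho$ and $L\eta<1$. Then, for every $k\ge0$, $\Delta_k$ is integrable and $x^k,w^k,g^k,e^k,z^k$ are square integrable.*

*Proof.* Suppose that $x^0,\dots,x^k$ are square integrable and $\Delta_{k-1}$ is integrable, as is the case for $k=0$. By (3), $\Delta_k$ is integrable and $e^k$ is square integrable. Since $G$ is Lipschitz continuous, $q:=x^k-\eta\widetilde S^k$ is square integrable too.

Fix $x^\star\in\mathrm{zer}_M(\Phi)$. Using (1) with $\eta\ge2\rho$, and then $x^{k+1}+\eta w^{k+1}=q+\eta Gx^{k+1}$, we get

$$\|x^{k+1}-x^\star\|\le\|x^{k+1}-x^\star+\eta w^{k+1}\|\le\|q-x^\star+\eta Gx^\star\|+L\eta\|x^{k+1}-x^\star\|.$$

Since $L\eta<1$, $x^{k+1}$ is square integrable, which completes the induction. The vectors $w^k$, $g^k$, and $z^k$ are linear combinations of constants and of finitely many $x^j$, $Gx^j$, and $e^j$, so they are square integrable as well. $\square$
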